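# CONVOLUTION POWERS OF SPATIALLY INHOMOGENEOUS DENSITIES IN THE MODEL WITH NOISE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We observe $n$ independent copies of $Y=X+\varepsilon$, where the noise has a known ordinary smooth density, and estimate the $\ell$-fold convolution of the density $f$ of $X$, for $\ell\ge2$. The noise, the convolution power and the integrated squared error all act frequency by frequency. We ask whether it nevertheless helps that the irregularities of $f$ are localized in space, and show that it does. We determine the minimax rate over balls of compactly supported densities in the Besov spaces $B^s_{p,\infty}$, $1\le p\le2$, $s\ge1/p$. The rate has four regimes. A single estimator attains it, logarithms included, except on the boundaries between regimes, where our bounds differ by a power of $\log n$. In two of the regimes, every rule that keeps or discards frequencies of the plug-in estimator loses a power of $n$. The upper bound uses Maurey's sampling argument and a version of Chang's lemma from additive combinatorics.

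## 1. MOTIVATIONS

The density of an insurance claim may jump at a deductible and have narrow peaks at standard amounts, while being regular elsewhere. Suppose that claims are recorded with errors,

$$(1)\qquad Y_j=X_j+\varepsilon_j,\qquad j=1,\dots,n.$$

Here all the variables $X_j,\varepsilon_j$ are independent, the $X_j$ have an unknown density $f$, and the $\varepsilon_j$ have a known density $f_\varepsilon$. The total of $\ell\ge2$ claims has density

$$(2)\qquad g_\ell=f^{\star\ell}=f\star\cdots\star f,$$

which we want to estimate in mean integrated squared error (MISE).

Without noise, $g_\ell$ can often be estimated at the parametric rate; see Frees (1994), Schick and Wefelmeyer (2004) and Giné and Mason (2007). In model (1), Chesneau and Navarro (2014) take the convolution power of a wavelet estimator of $f$. The closest work to ours is Chesneau, Comte, Mabon and Navarro (2015), who obtain faster rates with a Fourier cut-off. For Sobolev smoothness $\alpha$ and ordinary smooth noise of order $a$, their bound is $n^{-2\alpha\ell/(2\alpha+2a+1)}\vee n^{-1}$, and they give no lower bound. For $\ell=1$, deconvolution over Besov and Nikol'skii balls is well understood; see Fan and Koo (2002) and Lepski and Willer (2019).

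Three of the four test densities of Chesneau et al. (2015) are the uniform, kurtotic and claw densities, whose irregularities are localized. Their risk bounds, however, depend on $f$ only through the modulus of its Fourier transform. This may seem unavoidable, since the whole problem is diagonal in the Fourier domain. We therefore ask: *can the spatial sparsity of $f$ be used to estimate $g_\ell$, and what is the best resulting rate?* We know of no earlier minimax result for $g_\ell$, $\ell\geq2$, over Besov balls with $p<2$.

Put $s'=s+1-1/p$. We show that the answer over a ball of $B^s_{p,\infty}$ is

$$(3)\qquad \varphi_n=\max\left\{\frac1n,\ \ n^{-\frac{2s+2(\ell-1)s'}{2s+2a+1}},\ \ \Big(\frac{\log n}{n}\Big)^{\frac{2\ell s'-1}{2s'+2a-1}},\ \ \Big(\frac{\log n}{n}\Big)^{\frac{\ell s}{s+a}}\right\}.$$

For given $(\ell,s,p)$, this is the exact order of the minimax risk for all but at most three values of $a$. At those values it is correct up to a power of $\log n$. For instance, for densities of bounded variation, Laplace noise and $\ell=2$, the minimax rate is $n^{-4/7}$, whereas no cut-off or hard thresholding of the empirical characteristic function does better than $n^{-1/2}$.

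The difficulty in the upper bound is that $f$ can be partly sparse in space and partly sparse in frequency, like a periodic train of peaks. Such a component may matter for $g_\ell$ although all its wavelet coefficients and all its Fourier coefficients are below the noise level. We handle it by controlling the error on every set of frequencies of a given size, for all sizes at once.

Several ingredients are borrowed. The approximation step is Maurey's empirical method (Pisier (1981)), used for Fourier matrices by Rudelson and Vershynin (2008). To get the exact logarithm, we adapt the lemma of Chang (2002) on large Fourier coefficients, in a form close to that of Shkredov (2008). The selection rule follows the pairwise comparisons of Yatracos (1985) and Goldenshluger and Lepski (2011). The last step of the construction imitates the fundamental lemma of real interpolation (Bergh and Löfström (1976)).

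Section 2 defines the estimator and gives its risk bound and rates. Section 3 contains the lower bounds, and Section 4 works out examples. The proofs are in Section 5, and three classical inequalities are recalled in the Appendix.

## 2. ESTIMATION OVER BESOV BALLS

**2.1. Notations and assumptions.** We write $h^*(u)=\int h(x)e^{-iux}dx$, $\|h\|_p$ for the $\mathbb L^p$-norm, and $\|h\|=\|h\|_2$. The density of $Y_1$ is $f_Y$, and $\hat f_Y^*(u)=n^{-1}\sum_je^{-iuY_j}$. Throughout, $n\geq3$. The constants in $\lesssim$ and $\asymp$ may depend on $\ell$, $f_\varepsilon$ and the parameters $s,p,L,Q$ below, and on nothing else.

We suppose that $X$ lies in a known bounded interval. After an affine change of unit, this interval is $I=[-\pi/\ell,\pi/\ell]$. Then $g_\ell$ is supported in $[-\pi,\pi]$ and is determined by the numbers $f^*(u)^\ell$, $u\in\mathbb Z$.

Let $1\le p\le2$ and $s\ge1/p$, and set
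$$\nu=1-1/p,\qquad s'=s+\nu,\qquad m=\lfloor s\rfloor+1,\qquad \Delta_hf=f(\cdot+h)-f.$$
Our Besov ball is
$$\mathcal B=\mathcal B(s,p,L)=\big\{f\text{ density supported in }I:\ \|\Delta_h^mf\|_p\le L|h|^s\text{ for all }h\in\mathbb R\big\}.$$
The noise is ordinary smooth of order $a>0$:

**(A1)** $\ c_\varepsilon(1+u^2)^{-a}\le|f_\varepsilon^*(u)|^2\le C_\varepsilon(1+u^2)^{-a}$ for all $u\in\mathbb R$, with $c_\varepsilon>0$.

The estimator uses one number $Q$ such that

$$(4)\qquad \sum_{u\in\mathbb Z}|f_Y^*(u)|\le Q.$$

If $a>1$, the known value $Q=\sum_u|f_\varepsilon^*(u)|$ works for every $f$. If $a\le1$, the left side of (4) is still bounded over $\mathcal B$ (Lemma 5.2), and we suppose that some bound is available.

**2.2. The estimator.** The letters $N,D,D'$ denote powers of two with $1\le D,D'\le N$, and sums over them are dyadic. We work separately on each band $U_N=\{N,\dots,2N-1\}$. Define
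$$\theta=(f^*(u))_{u\in U_N},\qquad y=\big(\hat f_Y^*(u)/f_\varepsilon^*(u)\big)_{u\in U_N},\qquad \sigma_N=n^{-1/2}\max_{u\in U_N}|f_\varepsilon^*(u)|^{-1}.$$
For $z\in\mathbb C^{U_N}$, let $z_{(1)}\ge z_{(2)}\ge\cdots$ be the moduli of its coordinates, completed by zeros. Let $\mathcal V_D$ be the set of Euclidean unit vectors with at most $D$ nonzero coordinates. We use the norms
$$\|z\|_{[D]}=\Big(\sum_{j\le D}z_{(j)}^2\Big)^{1/2}=\max_{v\in\mathcal V_D}|\langle z,v\rangle|.$$
They arise because a small error $e$ on $\theta$ costs about $\sum_u|\theta(u)|^{2\ell-2}|e(u)|^2$, and we do not know where $|\theta|$ is large.

For $N>n$ we set $\hat\theta=0$ on $U_N$. For $N\le n$ we proceed in three steps.

*Step 1: candidates.* Let $G=\{2\pi j/(4N):0\le j<4N\}$. An *atom* is one of the $16N$ vectors $(\zeta e^{-iux})_{u\in U_N}$, with $\zeta\in\{\pm1,\pm i\}$ and $x\in G$.

For $\Lambda\subset U_N$ and an integer $t\ge1$, let $W(\Lambda,t)$ be the set of $u\in U_N$ such that, for some $c\in\{1,\dots,t\}$, the number $cu$ is congruent modulo $4N$ to a sum of at most $2t$ elements of $\Lambda\cup(-\Lambda)$. Repetitions are allowed in the sum. A *window* $W$ is either $U_N$, with weight $w(W)=1$, or a set $W(\Lambda,t)$, with weight $w(W)=t+(|\Lambda|+1)\log(4N)$.

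A *candidate* is specified by a window $W$, an integer $b\in\mathbb Z$ and a multiset of $J\ge1$ atoms $A_1,\dots,A_J$. Its value and weight are
$$\psi=\mathbf 1_W\,\frac{2^b\sigma_N}{J}\sum_{j=1}^JA_j,\qquad w(\psi)=w(W)+|b|+1+J\log\big(e^2(1+16N/J)\big).$$
There are at most $(e(1+16N/J))^J$ multisets of size $J$, and at most $N^d$ sets $\Lambda$ of size $d$. It follows that $\sum_\psi e^{-w(\psi)}\le1$. We add one more candidate, $\psi_0=0$, with weight $0$.

*Step 2: one estimator for each $D$.* Put $\kappa=4a+8$ and
$$H(x)=\sigma_N\big(2\sqrt{Qx}+x\sqrt{D/n}\big),\qquad \rho_D=2H\big(D\log(25eN/D)+\kappa\log(2N)\big).$$
The penalty is
$$\mathrm{pen}_D(\psi_0)=0,\qquad \mathrm{pen}_D(\psi)=H\big(w(\psi)+\kappa\log(2N)\big)\quad\text{for }\psi\ne\psi_0.$$
For each unordered pair of distinct candidates, fix $v_{\psi,\psi'}\in\mathcal V_D$ with $|\langle\psi-\psi',v_{\psi,\psi'}\rangle|=\|\psi-\psi'\|_{[D]}$. Let $\hat\psi_D$ minimize
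$$\mathrm{Crit}(\psi)=\sup_{\psi'\ne\psi}\big\{|\langle y-\psi,v_{\psi,\psi'}\rangle|-\mathrm{pen}_D(\psi')\big\}_++\mathrm{pen}_D(\psi).$$
The minimum exists because only finitely many penalties lie below any given level. Here and below, ties are broken by a fixed rule. Set
$$\hat\theta_D=\hat\psi_D\ \text{ if }\ \|\hat\psi_D-y\|_{[D]}\le2\rho_D,\qquad \hat\theta_D=y\ \text{ otherwise.}$$

*Step 3: combining the values of $D$.* For $D<N$, let $c_D$ be the vector $\hat\theta_{2D}-\hat\theta_D$ with its $D$ coordinates of largest modulus replaced by zero. Put
$$\tilde\theta=\hat\theta_1+\sum_{D<N}c_D,$$
and let $\hat\theta(u)$ be the projection of $\tilde\theta(u)$ on the closed unit disc. The estimator of $g_\ell$ is

$$(5)\qquad \hat g_\ell(x)=\frac1{2\pi}\Big(1+2\,\mathrm{Re}\sum_{u\ge1}\hat\theta(u)^\ell e^{iux}\Big)\mathbf 1_{[-\pi,\pi]}(x).$$

Step 2 is a combinatorial search. We use it to identify the best possible rate and do not claim that it can be done in polynomial time.

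**2.3. Risk bound for $\hat g_\ell$.** For $N\le n$, define
$$\delta_{N,D}=D^{-1/2}\min\Big\{\rho_D,\ \inf_\psi\big(\|\theta-\psi\|_{[D]}+\mathrm{pen}_D(\psi)\big)\Big\}.$$
For $N>n$, define $\delta_{N,D}=D^{-1/2}\|\theta\|_{[D]}$. In both cases let $\bar\delta_{N,D}=\sum_{D\le D'\le N}\delta_{N,D'}$.

**Proposition 2.1.** *Assume (A1). For every square integrable density $f$ supported in $I$ and satisfying (4),*

$$(6)\qquad \mathbb E\|\hat g_\ell-g_\ell\|^2\lesssim\sum_N\sum_{D\le N}D\,\big(\theta_{(D)}+\bar\delta_{N,D}\big)^{2\ell-2}\,\bar\delta_{N,D}^{\,2}+\frac1n .$$

No Besov assumption enters this bound. The quantity $\delta_{N,D}$ is the best error per frequency offered by the raw data, by the zero vector, or by a candidate built from a few point masses.

**2.4. Rates of convergence.** We can write $\varphi_n=\max_j(\lambda_j/n)^{r_j}$, with $r_j$ and $\lambda_j$ given in Table 1. Let $r=\min_jr_j$.

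| $j$ | Regime | $r_j$ | $\lambda_j$ | Least favourable feature of $f$ |
|---|---|---|---|---|
| 0 | parametric | $1$ | $1$ | a smooth perturbation |
| 1 | dense | $\dfrac{2s+2(\ell-1)s'}{2s+2a+1}$ | $1$ | one known peak and many small unknown bumps |
| 2 | sparse | $\dfrac{2\ell s'-1}{2s'+2a-1}$ | $\log n$ | one peak at an unknown place |
| 3 | oscillating | $\dfrac{\ell s}{s+a}$ | $\log n$ | one wave of unknown frequency |

TABLE 1. The four regimes.

**Theorem 2.1.** *Assume (A1), and let $Q$ satisfy (4) for all $f\in\mathcal B$. If $r_j=r$ for only one index $j$, then*
$$\sup_{f\in\mathcal B}\mathbb E\|\hat g_\ell-g_\ell\|^2\lesssim\varphi_n .$$
*In all cases, the left side is $\lesssim n^{-r}(\log n)^{4\ell+2}$.*

The $1/r_j$ are four distinct affine functions of $a$. Their maximum has at most three kinks, so ties occur for at most three values of $a$.

For $a>1$, the estimator does not depend on $(s,p,L)$. In view of the next section, adaptation then costs only a constant factor inside each regime.

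## 3. LOWER BOUNDS

**3.1. Arbitrary estimators.** Since $f$ has compact support, we need a localized form of the upper bound in (A1). Let $\eta=\pi/(4\ell)$.

**(A2)** $\ f_\varepsilon=\sum_j\alpha_jq_j$ is a countable mixture of densities $q_j$, each supported in an interval of length $\eta$, and $\sum_j\alpha_j|q_j^*(u)|^2\le C(1+u^2)^{-a}$ for all $u$.

Under (A1), it suffices that, outside a compact set, $f_\varepsilon$ is smooth and $|f_\varepsilon^{(k)}|\le Cf_\varepsilon$ for $k\le\lceil a\rceil$. To see this, take $\alpha_jq_j=\chi_jf_\varepsilon$, where $(\chi_j)$ is a smooth partition of unity made of translates of one bump, and drop the null terms. For the finitely many $j$ whose bump meets the compact set, use $|(\chi_jf_\varepsilon)^*|\le|\chi_j^*|\star|f_\varepsilon^*|$. For the others, $f_\varepsilon\asymp\alpha_j$ on the support of $\chi_j$, and integration by parts gives $|q_j^*(u)|\lesssim(1+|u|)^{-a}$ uniformly in $j$. In particular, (A2) holds for Laplace noise and for Gamma noise of any shape $a>0$.

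**Theorem 3.1.** *Assume (A1) and (A2). There is $L_0=L_0(\ell,s,p)$ such that, for $L>L_0$ and $n$ large enough,*
$$\inf_{\hat g}\ \sup_{f\in\mathcal B}\mathbb E\|\hat g-g_\ell\|^2\gtrsim\varphi_n,$$
*where the infimum is over all estimators.*

Some restriction on $L$ is necessary, since $\mathcal B$ is empty for small $L$.

**3.2. Estimators that select frequencies.** For a bounded, jointly measurable random set $\hat A\subset\mathbb R$, let
$$\hat g_{\hat A}(x)=\frac1{2\pi}\int_{\hat A}\Big(\frac{\hat f_Y^*(u)}{f_\varepsilon^*(u)}\Big)^\ell e^{iux}du .$$
Intervals $\hat A$ give the fixed and adaptive estimators of Chesneau et al. (2015) for known noise. Other choices give the analogues for $g_\ell$ of the rules of Duval and Kappus (2018) and Ammous, Dedecker and Duval (2023).

**Proposition 3.1.** *Assume (A1) and $L>L_0$. For $n$ large enough and any $\hat A$, even one that depends on $f$,*
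$$\sup_{f\in\mathcal B}\mathbb E\|\hat g_{\hat A}-g_\ell\|^2\gtrsim n^{-r_*},\qquad r_*=\frac{2\ell s'-1}{2s'+2a}.$$
*Moreover, $r_*<r$ whenever $r_1$ or $r_2$ is strictly smaller than the other three exponents.*

## 4. ILLUSTRATION

*Jumps.* The ball $\mathcal B(1,1,L)$ contains all densities supported in $I$ with total variation at most $L/2$. The densities used in our lower bounds then have uniformly bounded variation too, so the rates are the same for a large enough total variation ball. Here
$$r=\min\Big\{1,\ \frac{2\ell}{2a+3},\ \frac{2\ell-1}{2a+1}\Big\}.$$

| Noise | $\ell$ | Lower bound for frequency selection | Minimax rate |
|---|---|---|---|
| Exponential ($a=1$) | 2 | $n^{-3/4}$ | $n^{-4/5}$ |
| Laplace ($a=2$) | 2 | $n^{-1/2}$ | $n^{-4/7}$ |
| Laplace ($a=2$) | 3 | $n^{-5/6}$ | $n^{-6/7}$ |
| Gamma ($a=4$) | 2 | $n^{-3/10}$ | $(\log n/n)^{1/3}$ |

TABLE 2. Densities of bounded variation.

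*The oscillating regime.* Direct computation gives
$$r_3<r_1\iff r_3<2(\ell-1)\nu,\qquad\quad r_3<r_2\iff(1-2\nu)r_3>1-2\ell\nu.$$
As $a$ varies, $r_3$ covers $(0,\ell)$. Hence this regime occurs for some $a$ if and only if $2(\ell-1)(1-1/p)>1-p/2$. It has no counterpart for $\ell=1$. For $\ell=2$, the condition reads $p>\sqrt5-1$.

*All four regimes in one class.* Take $\ell=2$, $s=1$ and $p=13/10$. As $a$ increases, the regime is successively parametric, dense, oscillating and sparse. The transitions are at $a=19/26$, $a=10/3$ and $a=13$.

## 5. PROOFS

**5.1. Proof of Proposition 2.1.** We start with a deterministic property of Step 3.

**Lemma 5.1.** *If $\|\hat\theta_D-\theta\|_{[D]}\le\sqrt D\,\epsilon_D$ for all $D\le N$, then for all $D\le N$,*
$$(\tilde\theta-\theta)_{(2D-1)}\le3\sum_{D\le D'\le N}\epsilon_{D'}.$$

*Proof.* Every coordinate of $c_D$ has modulus at most
$$D^{-1/2}\|\hat\theta_{2D}-\hat\theta_D\|_{[D]}\le\sqrt2\,\epsilon_{2D}+\epsilon_D.$$
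The vector $\hat\theta_1+\sum_{D'<D}c_{D'}$ agrees with $\hat\theta_D$ outside at most $\sum_{D'<D}D'=D-1$ coordinates. At most $D-1$ coordinates of $\hat\theta_D-\theta$ exceed $\epsilon_D$ in modulus. Hence, outside at most $2D-2$ coordinates,
$$|\tilde\theta-\theta|\le\epsilon_D+\sum_{D\le D'<N}(\epsilon_{D'}+\sqrt2\,\epsilon_{2D'})\le3\sum_{D\le D'\le N}\epsilon_{D'}.\qquad\square$$

By Parseval's identity,
$$\|\hat g_\ell-g_\ell\|^2=\frac1\pi\sum_NS_N,\qquad S_N=\sum_{u\in U_N}|\hat\theta(u)^\ell-\theta(u)^\ell|^2 .$$
Write $e=\hat\theta-\theta$. Since $|\theta|\le1$, we have $|e|\le|\tilde\theta-\theta|$ for $N\le n$.

**i) Deviations.** Let $N\le n$ and $v\in\mathcal V_D$. The quantity $\langle y-\theta,v\rangle$ is the centered empirical mean of $Z(Y_1),\dots,Z(Y_n)$, where $Z(x)=\sum_u\beta_ue^{-iux}$ and $\beta_u=\overline{v(u)}/f_\varepsilon^*(u)$. We have $|Z|\le\sigma_N\sqrt{nD}$ and, by (4),
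$$\mathbb E|Z(Y_1)|^2=\sum_{u,u'}\beta_u\bar\beta_{u'}f_Y^*(u-u')\le Q\sum_u|\beta_u|^2\le Qn\sigma_N^2 .$$
Lemma 6.1, applied to the real and imaginary parts, gives

$$(7)\qquad \mathbb P\big(|\langle y-\theta,v\rangle|>H(x)\big)\le4e^{-x}.$$

Let $\Omega_N$ be the event that, for all $D\le N$ and all distinct candidates $\psi,\psi'$,
$$|\langle y-\theta,v_{\psi,\psi'}\rangle|\le\mathrm{pen}_D(\psi)+\mathrm{pen}_D(\psi')\qquad\text{and}\qquad\|y-\theta\|_{[D]}\le\rho_D.$$
The function $H$ is increasing and subadditive, and at least one of $\psi,\psi'$ is not $\psi_0$. So the sum of the two penalties is at least $H(w(\psi)+w(\psi')+\kappa\log(2N))$.

For the second condition, take a $1/2$-net of the unit sphere on each support of size $D$. These nets can be chosen with at most $\binom ND25^D\le(25eN/D)^D$ points in total, and $\|z\|_{[D]}$ is at most twice the maximum of $|\langle z,v\rangle|$ over these points. A union bound in (7) now gives

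$$(8)\qquad \mathbb P(\Omega_N^c)\lesssim N^{-\kappa}\log(2N).$$

**ii) The bound on $\Omega_N$.** For $\psi\ne\psi'$, the definition of the criterion gives
$$|\langle y-\psi,v_{\psi,\psi'}\rangle|\le\mathrm{Crit}(\psi)-\mathrm{pen}_D(\psi)+\mathrm{pen}_D(\psi').$$
Adding the symmetric inequality, we get $\|\psi-\psi'\|_{[D]}\le\mathrm{Crit}(\psi)+\mathrm{Crit}(\psi')$. On $\Omega_N$ we also have $\mathrm{Crit}(\psi)\le\|\theta-\psi\|_{[D]}+2\,\mathrm{pen}_D(\psi)$. Therefore, for every $\psi$,
$$\|\hat\psi_D-\theta\|_{[D]}\le3\|\theta-\psi\|_{[D]}+4\,\mathrm{pen}_D(\psi).$$
If $\|\hat\psi_D-y\|_{[D]}\le2\rho_D$, then $\|\hat\psi_D-\theta\|_{[D]}\le3\rho_D$. Otherwise $\|y-\theta\|_{[D]}\le\rho_D<\|\hat\psi_D-\theta\|_{[D]}$. In both cases,
$$\|\hat\theta_D-\theta\|_{[D]}\le\min\{3\rho_D,\|\hat\psi_D-\theta\|_{[D]}\}\le4\sqrt D\,\delta_{N,D}.$$
Lemma 5.1 yields $e_{(2D-1)}\le12\,\bar\delta_{N,D}$. This inequality also holds, surely, for $N>n$, where $e=-\theta$.

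Now use $|\hat\theta^\ell-\theta^\ell|\le\ell(|\theta|+|e|)^{\ell-1}|e|$ and the rearrangement inequality, and group the indices into the blocks $2D-1\le j\le4D-2$:
$$S_N\lesssim\sum_j\big(\theta_{(j)}^{2\ell-2}e_{(j)}^2+e_{(j)}^{2\ell}\big)\lesssim\sum_{D\le N}D\,(\theta_{(D)}+\bar\delta_{N,D})^{2\ell-2}\,\bar\delta_{N,D}^{\,2}.$$

**iii) The bound on $\Omega_N^c$.** We always have $\|\hat\theta_D-y\|_{[D]}\le2\rho_D$, and $\rho_D\lesssim N\sigma_N$ because $D\le N\le n$. By Lemma 5.1,
$$e_{(1)}\lesssim N\sigma_N+\|y-\theta\|_{[N]}.$$
Moreover $S_N\le\ell^2Ne_{(1)}^2$, since $|\hat\theta|,|\theta|\le1$, and $\mathbb E|y(u)-\theta(u)|^4\lesssim\sigma_N^4$. Thus
$$(\mathbb ES_N^2)^{1/2}\lesssim N^3\sigma_N^2\lesssim N^{2a+3}/n.$$
By (8) and the Cauchy–Schwarz inequality, $\mathbb E(S_N\mathbf 1_{\Omega_N^c})\lesssim n^{-1}N^{-1}\sqrt{\log(2N)}$. The sum over $N$ is $O(1/n)$, which proves (6). $\square$

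**5.2. Approximation by candidates.** For $F:G\to\mathbb C$, write
$$|F|_q=\Big(\frac1{4N}\sum_{x\in G}|F(x)|^q\Big)^{1/q},\qquad \widehat F(u)=\frac1{4N}\sum_{x\in G}F(x)e^{-iux}.$$

**Lemma 5.2.** *There is a constant $C_0$ such that, for every $f\in\mathcal B$ and every $N$, we have $\theta=\widehat F$ on $U_N$ for some $F$ with $|F|_p\le R:=C_0N^{-s}$. Consequently,*

$$(9)\qquad \theta_{(D)}\le D^{-1/2}\|\theta\|_{[D]}\le RD^{-\nu}.$$

*Moreover, $\|f\|$ and $\sum_{u\in\mathbb Z}|f_Y^*(u)|$ are bounded over $\mathcal B$.*

*Proof.* Let $\chi$ be smooth, supported in $[1/2,3]$ and equal to $1$ on $[1,2]$. Put
$$F(x)=\sum_{u\in\mathbb Z}\chi(u/N)f^*(u)e^{iux}.$$
The frequencies in this sum are distinct modulo $4N$, so $\widehat F=\theta$ on $U_N$. Also
$$F(x)=\int K_N(x-z)\,\Delta^m_{1/N}f(z)\,dz,\qquad K_N(x)=\sum_u\frac{\chi(u/N)}{(e^{iu/N}-1)^m}e^{iux}.$$
The function $\chi(t)(e^{it}-1)^{-m}$ is smooth with compact support. By Poisson summation,
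$$|K_N(x)|\lesssim N\big(1+N\,\mathrm{dist}(x,2\pi\mathbb Z)\big)^{-2}.$$
Thus the average of $|K_N(x-z)|$ over $x\in G$ is bounded. So is its integral in $z$ over a fixed interval containing the support of $\Delta^m_{1/N}f$. Schur's test gives $|F|_p\lesssim\|\Delta_{1/N}^mf\|_p\le LN^{-s}$.

Inequality (9) follows from the Hausdorff–Young and Hölder inequalities. Taking $D=N$ and using $s'\geq1$, we find $\sum_{U_N}|f^*|^2\lesssim N^{-1}$ and $\sum_{U_N}|f_Y^*|\lesssim N^{-a}$. Both bounds are summable over dyadic $N$. $\square$

The next lemma is the main step. It says that a spatial component occupying a fraction $k/D$ of the grid can be replaced, in the norm $\|\cdot\|_{[D]}$, by about $k$ atoms.

**Lemma 5.3.** *Let $f\in\mathcal B$ and let $k\in[1,D]$ be real. Let $b$ be the smallest integer with $2^b\sigma_N\ge2R(k/D)^\nu$. There is a candidate $\psi$ such that*
$$\|\theta-\psi\|_{[D]}\lesssim R(D/k)^{1/2-\nu}$$
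*and*

$$(10)\qquad w(\psi)\lesssim|b|+k\log(eN/k)\log(eN/D).$$

*If $p>1$, there is also a candidate with the same error bound and*

$$(11)\qquad w(\psi)\lesssim|b|+k\log(2N)\log^2(2D).$$

*Proof.* Put $\gamma=k/D$ and $\epsilon=R\gamma^{\nu-1/2}$. With $F$ as in Lemma 5.2, let $F_1=F\,\mathbf 1\{|F|>R\gamma^{-1/p}\}$. Its support occupies at most a fraction $\gamma$ of $G$. Hence

$$(12)\qquad |F_1|_q\le R\gamma^{1/q-1/p}\quad(1\le q\le p),\qquad |F-F_1|_2^2\le(R\gamma^{-1/p})^{2-p}R^p=\epsilon^2.$$

By Parseval's identity, $\|\theta-\widehat F_1\|_{[D]}\le\epsilon$.

**i) Sampling.** Fix a window $W$ outside which $|\widehat F_1|\le\epsilon/\sqrt D$ on $U_N$. Then $\|\theta-\mathbf 1_W\widehat F_1\|_{[D]}\le2\epsilon$.

Let $\beta=2^b\sigma_N$. By (12), $2|F_1|_1\le\beta\le4\epsilon\sqrt\gamma$. Split the values of $F_1$ into real and imaginary parts. Since the set of atoms is symmetric, this writes $\widehat F_1/\beta$ as a convex combination of atoms. Draw
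$$J=\lceil k\log(e+|W|/D)\rceil$$
independent atoms $A_j$ from the corresponding distribution, and put $\xi=\beta J^{-1}\sum_jA_j-\widehat F_1$. Hoeffding's inequality gives $\mathbb P(|\xi(u)|^2>x)\le4e^{-Jx/(4\beta^2)}$ for all $x>0$. Taking $x=4\beta^2/k$, we obtain
$$\mathbb E\|\mathbf 1_W\xi\|_{[D]}^2\le Dx+\sum_{u\in W}\mathbb E(|\xi(u)|^2-x)_+\le\frac{4\beta^2D}k+\frac{16\beta^2}J|W|e^{-J/k}\le\frac{20\beta^2D}{k}\le320\,\epsilon^2.$$
Some realization therefore gives a candidate $\psi$, with parameters $W,b,J$, such that $\|\theta-\psi\|_{[D]}\le20\epsilon$.

For $W=U_N$ we have $k\le J\lesssim k\log(eN/D)$, and (10) follows.

**ii) A small window.** Let $p>1$, and put
$$t=\lceil1/(2\nu)+\log D\rceil,\qquad q=\frac{2t}{2t-1}\le p,\qquad S=\{u\in U_N:|\widehat F_1(u)|>\epsilon/\sqrt D\}.$$
Since $\gamma\ge1/D$, (12) gives $|F_1|_q\le R\gamma^{\nu-1/(2t)}\le\epsilon\sqrt{e\gamma}$.

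Call $\Lambda\subset U_N$ *free* if two sums of $t$ elements of $\Lambda$ are congruent modulo $4N$ only when their terms agree up to order. Take a maximal free subset $\Lambda$ of $S$, and let $d=|\Lambda|$.

We first check that $S\subset W(\Lambda,t)$. This is clear for the elements of $\Lambda$. If $u\in S\setminus\Lambda$, there is a nontrivial relation between two sums of $t$ elements of $\Lambda\cup\{u\}$. The element $u$ cannot occur equally often on both sides, for then replacing it by an element of $\Lambda$ would give a nontrivial relation in $\Lambda$. Collecting the occurrences of $u$ on one side shows that $u\in W(\Lambda,t)$. So $W=W(\Lambda,t)$ can be used in i).

Next we bound $d$. Choose $\zeta_u$ of modulus one with $\zeta_u\widehat F_1(u)=|\widehat F_1(u)|$, and let $P(x)=\sum_{u\in\Lambda}\zeta_ue^{-iux}$. Expanding $|P|^{2t}$ and using that $\Lambda$ is free gives $|P|_{2t}^{2t}\le t!\,d^t$. By Hölder's inequality,
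$$\frac{d\,\epsilon}{\sqrt D}\le\frac1{4N}\sum_{x\in G}F_1(x)P(x)\le|F_1|_q\,|P|_{2t}\le\epsilon\sqrt{e\gamma td}.$$
Thus $d\le etk$, and $w(W)\lesssim k\log(2D)\log(2N)$.

Finally, a congruence $cu\equiv u_0$ has at most $c$ solutions modulo $4N$. Hence $|W|\le t^2(2d+1)^{2t}$ and $\log(e+|W|)\lesssim\log^2(2D)$. This gives $J\lesssim k\log^2(2D)$, and (11) follows. $\square$

**5.3. Proof of Theorem 2.1.** Let $\lambda\in\{1,\log n\}$, to be chosen later. Define
$$\tau=N^a\sqrt{\lambda/n},\qquad k=(N^{-s}/\tau)^pD^{1-p/2},\qquad \mu_{N,D}^2=\frac{\tau^2}{D}\min\{k^{2/p},k,D\}.$$
Then $\tau\asymp\sqrt\lambda\,\sigma_N$, and

$$(13)\qquad \mu_{N,D}=\min\big\{N^{-s}D^{-\nu},\ \ \tau(N^{-s}/\tau)^{p/2}D^{-p/4},\ \ \tau\big\}.$$

**i) A bound for $\delta_{N,D}$.** If $k\le1$, then (9) and the candidate $\psi_0$ give $\delta_{N,D}\lesssim N^{-s}D^{-\nu}=\mu_{N,D}$. This case includes all $N>n$, because $k^{1/p}\le N^{1/p-s-a}\sqrt{n/N}$.

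Suppose now that $k>1$, so that $N\le n$, and put $\bar k=k\wedge D$. We claim that

$$(14)\qquad \delta_{N,D}\lesssim\mu_{N,D}\sqrt{\mathcal L},$$

where $\mathcal L$ may be either of
$$\mathcal L'=1+\lambda^{-1}\log(eN/\bar k)\log(eN/D),\qquad \mathcal L''=1+\lambda^{-1}\log(2N)\log^2(2D),$$
the second only if $p>1$.

Since $\tau^2\bar k=D\mu_{N,D}^2$ and $s\ge1/p$, we have
$$\lambda\bar kD/n=N^{-2a}D^2\mu_{N,D}^2\le N^{-2a-2s}D^{2/p}\le N^{-2a}.$$
Also $\mathcal L\lesssim\log^3(2N)$. So if $x\lesssim\lambda\bar k\mathcal L$, then $xD/n\lesssim1$, and

$$(15)\qquad H(x)\lesssim\sigma_N\sqrt x\lesssim\sqrt{D\mathcal L}\,\mu_{N,D}.$$

Note also that $\log(2N)\lesssim\lambda\bar k\mathcal L$, because $x\log(eN/x)$ increases on $[1,N]$.

If $k\ge D$, then (15) applies to $\rho_D$ and gives (14). If $1<k<D$, use Lemma 5.3. Its error bound is
$$R(D/k)^{1/2-\nu}\asymp\tau\sqrt k=\sqrt D\,\mu_{N,D}.$$
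Moreover $2^b\asymp k\sqrt{\lambda/D}$, so $|b|\lesssim\log(2N)+\log\lambda$. By (10) or (11), $w(\psi)+\kappa\log(2N)\lesssim\lambda k\mathcal L$. Then (15) bounds $\mathrm{pen}_D(\psi)$, and (14) follows.

**ii) Four critical points.** Regard $z=(\log N,\log D)$ as a real variable in the cone $\mathcal C=\{(x,x'):0\le x'\le x\}$. Put $T=\log(n/\lambda)$ and
$$\Psi(z)=\log\big[D\,(N^{-s}D^{-\nu})^{2\ell-2}\mu_{N,D}^2\big].$$
Consider the points
$$z_0=(0,0),\qquad z_1=\frac{(T,T)}{2s+2a+1},\qquad z_2=\frac{(T,T)}{2s'+2a-1},\qquad z_3=\frac{(T,0)}{2s+2a}.$$
We have $k=D=N$ at $z_1$, $k=1$ and $D=N$ at $z_2$, and $k=D=1$ at $z_3$. The values of $e^\Psi$ at $z_0,\dots,z_3$ are respectively
$$\lambda/n,\qquad N^{-2s-2(\ell-1)s'},\qquad N^{1-2\ell s'},\qquad N^{-2\ell s}.$$
In other words, $\Psi(z_j)=-r_jT$ for each $j$.

The lines $k=D$ and $k=1$ cut $\mathcal C$ into the triangle $z_0z_1z_3$, the triangle $z_1z_2z_3$, and the unbounded cell $[z_2,z_3]+\mathcal C$. The function $\Psi$ is affine on each cell. On the last one,
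$$\Psi=-2\ell s\log N+(1-2\ell\nu)\log D,$$
which decreases strictly in both directions $(1,0)$ and $(1,1)$, since $2\ell s'>1$.

Write a point of a cell as $z=\sum_j\alpha_jz_j+v$, where the first term is a convex combination of the vertices of that cell, $v\in\mathcal C$, and $v=0$ in the triangles. For some $c>0$ independent of $n$,

$$(16)\qquad \Psi(z)\le-T\sum_j\alpha_jr_j-c|v|.$$

Suppose that $r$ is attained only at the index $j_0$. Take $\lambda=\lambda_{j_0}$ and put $d=d(N,D)=1+|z-z_{j_0}|$. Since $|z_j-z_{j_0}|\lesssim T$, (16) gives, with another constant $c>0$,

$$(17)\qquad e^{\Psi(z)}\lesssim(\lambda/n)^re^{-cd}.$$

**iii) The logarithmic factors.** We show that

$$(18)\qquad \bar\delta_{N,D}\lesssim d^2\mu_{N,D}.$$

An affine function of $z$ that vanishes at $z_{j_0}$, and whose gradient does not depend on $n$, is $O(d)$. This applies to:

- $\log(N/D)$, if $j_0\in\{0,1,2\}$;
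- $\log N$ if $j_0=0$, and $\log(N/k)$ if $j_0=1$;
- $\log D$ and $\log(N^{-s}/\tau)$, if $j_0=3$.

If $j_0\in\{2,3\}$ and $k>1$, we also have $\log(eN)\lesssim\lambda$. Hence, whenever $k>1$, we get $\mathcal L'\lesssim d^2$ for $j_0\le2$ and $\mathcal L''\lesssim d^2$ for $j_0=3$. In the latter case $p>1$, because $r_1<r_3$ when $p=1$. By i), $\delta_{N,D}\lesssim d\,\mu_{N,D}$ for all $N$ and $D$.

It remains to sum over $D'\ge D$. By (13), $\mu_{N,D'}$ is nonincreasing in $D'$. Also $d(N,D')\le d+\log(D'/D)$. If $j_0\le2$, there are $O(d)$ terms, each of size $O(d\,\mu_{N,D})$, and (18) follows.

If $j_0=3$, put $D_0=D\vee(N^{-s}/\tau)^2$, so that $\log(D_0/D)\lesssim d$. The terms with $D'\le D_0$ are bounded as before. From $D_0$ on, the minimum in (13) is attained by one of its first two entries. So for $D'\geq D_0$,
$$\mu_{N,D'}\le\mu_{N,D}\,(D_0/D')^{\nu\wedge(p/4)}.$$
Since $\nu>0$, these terms contribute $O(d\,\mu_{N,D})$. This proves (18).

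**iv) Conclusion.** By (9), (13), (17) and (18), the general term of (6) is
$$\lesssim d^{4\ell}e^{\Psi(z)}\lesssim(\lambda/n)^rd^{4\ell}e^{-cd}.$$
The sum of $d^{4\ell}e^{-cd}$ over the lattice $(\log2)\mathbb Z^2$ is bounded uniformly in $z_{j_0}$. The risk is therefore $\lesssim(\lambda_{j_0}/n)^{r}+1/n\lesssim\varphi_n$.

For the second assertion, take $\lambda=1$ and $d=1+|z|$. The proof of (18) for $j_0=0$ did not use the minimality of $r_0$, so (18) still holds. From (16), $\Psi(z)\le-rT-c(|z|-CT)_+$ for some constant $C$. The sum of $d^{4\ell}e^\Psi$ is thus $\lesssim n^{-r}T^{4\ell+2}$. $\square$

**5.4. Proof of Theorem 3.1.** In the last two subsections, $N$ is a large real number. Fix an even $C^\infty$ density $f_0$, supported in $I$ and positive in its interior. Let $L_0=\sup_{h\neq0}|h|^{-s}\|\Delta_h^mf_0\|_p$.

**Lemma 5.4.** *Under (A2), there is $c_0>0$ with the following property. Let $\bar f\ge f_0/2$ be a density. Let $f_j=\bar f+h_j\in\mathcal B$, $1\le j\le M$, where $M\ge16$ and each $h_j$ is supported in $[-\eta,\eta]$. Suppose that*
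$$\mathcal I(h_j):=n\int|h_j^*(u)|^2(1+u^2)^{-a}du\le c_0\log M$$
*for all $j$, and that $\|f_j^{\star\ell}-f_{j'}^{\star\ell}\|^2\ge\epsilon$ for $j\ne j'$. Then the minimax risk over $\mathcal B$ is at least $\epsilon/8$.*

*Proof.* Let $h$ be supported in $[-\eta,\eta]$, and let $q$ be a density supported in an interval of length $\eta$. On the support of $h\star q$, we have $\bar f\star q\ge\frac12\min_{[-2\eta,2\eta]}f_0>0$. By the Cauchy–Schwarz inequality and (A2),
$$\int\frac{(h\star f_\varepsilon)^2}{\bar f\star f_\varepsilon}\le\sum_k\alpha_k\int\frac{(h\star q_k)^2}{\bar f\star q_k}\lesssim\sum_k\alpha_k\|h\star q_k\|^2\lesssim\frac{\mathcal I(h)}n.$$
The Kullback divergence is bounded by the $\chi^2$ divergence. So, for small $c_0$, the Kullback divergence of the law of the sample under $f_j$ from its law under $\bar f$ is at most $\frac14\log M$. By Lemma 6.2, any rule for identifying $j$ errs with probability at least $1/2$ for some $j$. Apply this to the rule that picks the $f_j^{\star\ell}$ nearest to a given estimator. When it errs, the squared loss is at least $\epsilon/4$. $\square$

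Let $\omega$ be an even $C^\infty$ density supported in $[-\eta,\eta]$. Since $\eta\le\pi/8$, we have $\omega^*\ge1/2$ on $[-2,2]$. Put $\Phi=\omega^{(4\lceil a\rceil)}$, so that $\Phi^*(t)=t^{4\lceil a\rceil}\omega^*(t)$. Then
$$\textstyle\int\Phi=0,\qquad \Phi^*\ge1/2\ \text{ on }[1,2],\qquad |\Phi^*(t)|^2|t|^{-2a}\lesssim(1+t^2)^{-1}.$$
For $0\le j\le B:=\lfloor\eta N/(4\pi)\rfloor$, the functions $\Phi_j(x)=\Phi(Nx-2\pi j)$ have disjoint supports in $[-\eta,\eta]$, and
$$\Phi_j^*(Nt)=N^{-1}\Phi^*(t)e^{-2\pi ijt}.$$

Below, $\gamma>0$ is a small constant independent of $n$. In each construction, a hypothesis differs from $f_0$ by a function $h$ of integral zero, supported in $[-\eta,\eta]$, such that
$$\|h\|_\infty\lesssim\gamma,\qquad\|h\|_p\lesssim\gamma N^{-s},\qquad\|h^{(m)}\|_p\lesssim\gamma N^{m-s}.$$
(In the parametric case, read $N=1$. The first bound uses $s\ge1/p$.) It follows that
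$$\|\Delta_x^mh\|_p\lesssim\gamma N^{-s}(1\wedge N|x|)^m\le\gamma|x|^s.$$
So $f_0+h$ belongs to $\mathcal B$ and is at least $f_0/2$ when $\gamma$ is small. We will also use that $f_0^*$ and $\omega^*$ decrease faster than any power.

*Parametric case.* Take $\bar f=f_0$ and $h_j=\gamma jn^{-1/2}\Phi$ for $1\le j\le16$. Then $\mathcal I(h_j)\lesssim\gamma^2$. On $[1/4,1/2]$, both $f_0^*$ and $\Phi^*$ are real and bounded below by a positive constant. Hence $|(f_j^*)^\ell-(f_{j'}^*)^\ell|\gtrsim\gamma n^{-1/2}$ there, and Lemma 5.4 gives the lower bound $c/n$.

*Dense case.* If $p=2$, then $r_1$ is a weighted average of $r_3$ and $\ell-1$. So $r_1\ge r_3\wedge1$, and the bound follows from the other cases.

Let $p<2$ and $N=n^{1/(2s+2a+1)}$. For $\xi\in\{\pm1\}^B$, put
$$\bar f=f_0+\gamma N^{1/p-s}\Phi_0,\qquad h_\xi=\gamma N^{-s}\sum_{j=1}^B\xi_j\Phi_j,\qquad P_\xi(t)=\sum_{j=1}^B\xi_je^{-2\pi ijt}.$$
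By Lemma 6.3, at least half of the sign vectors satisfy $\|P_\xi\|_\infty\le C\sqrt{B\log B}$. A Hamming ball of radius $B/4$ has at most $2^Be^{-B/8}$ points. A greedy choice therefore gives $M\ge e^{B/8}/2$ such vectors at mutual distances at least $B/4$. Since $P_\xi$ has period one,
$$\mathcal I(h_\xi)\lesssim\gamma^2nN^{-2s-2a-1}\int\frac{|P_\xi(t)|^2}{1+t^2}dt\lesssim\gamma^2B\lesssim\gamma^2\log M.$$
For $t\in[1,2]$, the density $f_\xi=\bar f+h_\xi$ satisfies
$$f_\xi^*(Nt)=\gamma N^{-s'}\Phi^*(t)\big[1+o(1)+N^{-1/p}P_\xi(t)\big],$$
where the term $o(1)$ does not depend on $\xi$. As $p<2$, the bracket tends to $1$ uniformly over the chosen vectors. The map $z\mapsto z^\ell$ is bi-Lipschitz near $1$, and $\int_1^2|P_\xi-P_{\xi'}|^2\ge B$. Therefore
$$\|f_\xi^{\star\ell}-f_{\xi'}^{\star\ell}\|^2\gtrsim\gamma^{2\ell}N^{1-2\ell s'-2/p}B\asymp\gamma^{2\ell}N^{-2s-2(\ell-1)s'}=\gamma^{2\ell}n^{-r_1}.$$

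*Sparse case.* Let $N=(n/\log n)^{1/(2s'+2a-1)}$, $\bar f=f_0$, and $h_j=\gamma N^{1/p-s}\Phi_j$ for $1\le j\le M=B$. Then
$$\mathcal I(h_j)\lesssim\gamma^2nN^{1-2s'-2a}=\gamma^2\log n\lesssim\gamma^2\log M.$$
For $t\in[1,2]$,
$$f_j^*(Nt)^\ell=\big(\gamma N^{-s'}\Phi^*(t)\big)^\ell\big[e^{-2\pi i\ell jt}+o(1)\big].$$
These exponentials are orthonormal on $[1,2]$. The squared separation is thus $\gtrsim\gamma^{2\ell}N^{1-2\ell s'}=\gamma^{2\ell}(\log n/n)^{r_2}$.

*Oscillating case.* Let $N=(n/\log n)^{1/(2s+2a)}$, $\bar f=f_0$, and $u_j=N+j\sqrt N$ for $1\le j\le M=\lfloor\sqrt N\rfloor$. Put
$$h_j(x)=\frac{\gamma N^{-s}}{u_j}\frac{d}{dx}\big[\omega(x)\sin(u_jx)\big],$$
so that
$$h_j^*(u)=\gamma N^{-s}\frac u{2u_j}\big[\omega^*(u-u_j)-\omega^*(u+u_j)\big].$$
Then $\mathcal I(h_j)\lesssim\gamma^2nN^{-2s-2a}\lesssim\gamma^2\log M$. For $|u-u_j|\le1$ and large $n$, we have $|f_j^*(u)|\ge\gamma N^{-s}/5$, while $f_{j'}^*(u)=o(N^{-s})$ uniformly in $j'\ne j$. The squared separation is $\gtrsim\gamma^{2\ell}N^{-2\ell s}=\gamma^{2\ell}(\log n/n)^{r_3}$.

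In each case Lemma 5.4 applies once $\gamma$ is small enough. The maximum of the four bounds is of order $\varphi_n$. $\square$

**5.5. Proof of Proposition 3.1.** Take $N=n^{1/(2s'+2a)}$ and $f=f_0+\gamma N^{1/p-s}\Phi_0\in\mathcal B$, with $\gamma$ small and fixed. For $u\in[N,2N]$, put $\mu=f_Y^*(u)$ and $Z=\hat f_Y^*(u)^\ell-\mu^\ell$. Then $|\mu|\asymp N^{-s'-a}=n^{-1/2}$. Whether or not $u$ belongs to $\hat A$,
$$|\hat g_{\hat A}^*(u)-g_\ell^*(u)|^2\ge|f_\varepsilon^*(u)|^{-2\ell}\min\{|Z|^2,|\mu|^{2\ell}\}.$$

Let $V_j=e^{-iuY_j}-\mu$. The products $V_S=\prod_{j\in S}V_j$, over sets $S$ of size $\ell$, are orthogonal. In the expansion of $Z$, only the monomials containing every index of $S$ contribute to $\mathbb E(Z\bar V_S)$. Hence $\mathbb E(Z\bar V_S)=\ell!\,n^{-\ell}(1-|\mu|^2)^\ell$, and Bessel's inequality gives
$$\mathbb E|Z|^2\ge\binom n\ell(\ell!)^2n^{-2\ell}(1-|\mu|^2)^\ell\gtrsim n^{-\ell}.$$
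Hoeffding's inequality gives $\mathbb E|Z|^4\lesssim n^{-2\ell}$. By the Paley–Zygmund inequality, $\mathbb E\min\{|Z|^2,|\mu|^{2\ell}\}\gtrsim n^{-\ell}$. Integrating over $[N,2N]$, we find a risk $\gtrsim N^{1+2a\ell}n^{-\ell}=n^{-r_*}$.

Clearly $r_*<r_2$. If $r_1$ is the unique smallest exponent, then $r_1<1$, and $p<2$ by the remark opening the dense case. The fraction $r_1$ is obtained by adding $2/p-1>0$ to both the numerator and the denominator of $r_*$. Hence $r_*<r_1$. $\square$

## 6. APPENDIX

**Lemma 6.1** (Bernstein; see Boucheron et al. (2013), Chapter 2). *Let $Z_1,\dots,Z_n$ be i.i.d. centered real variables with $|Z_1|\le b$ and $\mathbb EZ_1^2\le V$. For all $x>0$,*
$$\mathbb P\Big(\Big|\frac1n\sum_jZ_j\Big|>\sqrt{2Vx/n}+\frac{bx}{3n}\Big)\le2e^{-x}.$$

**Lemma 6.2** (Fano; see Tsybakov (2009), Chapter 2). *Suppose that $P_1,\dots,P_M$ all have Kullback divergence at most $K$ from one probability measure. Then every rule $\hat\jmath$ satisfies*
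$$\max_jP_j(\hat\jmath\ne j)\ge1-\frac{K+\log2}{\log M}.$$

**Lemma 6.3** (Salem–Zygmund; see Kahane (1985), Chapter 6). *There is a universal constant $C$ such that, for $B\ge2$, at least half of the vectors $\xi\in\{\pm1\}^B$ satisfy*
$$\sup_t\Big|\sum_{j=1}^B\xi_je^{ijt}\Big|\le C\sqrt{B\log B}.$$
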